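# Three-step dimension gaps from sign patterns and a wedge

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell proved that, near the schedule $(9/5,\,249/100,\,123/100)$, three steps of gradient descent on smooth convex functions have a strictly larger worst case in the plane than on the line. His scalar estimate rests on a computer solution of 9,780 linear systems and a perturbation bound. We give a short proof that can be checked by hand. On the cube of radius $1/25$ about that schedule, the signs of the iterates determine the scalar worst case as a maximum of four rational functions, all below $0.061$. On the same cube, one planar function, whose gradient is the projection onto a wedge, has terminal value above $0.071$. This widens the gap and extends it beyond Bell's cubes of radii $1/59$ and $3/196$. We also verify the assertions about his particular interpolation data, so that both of his main theorems are recovered in full.

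## 1 Introduction

Write $\mathcal F_d$ for the set of convex functions on $\mathbf R^d$ that attain their minimum and have a 1-Lipschitz gradient. A schedule $h=(h_1,h_2,h_3)$ produces the iterates

$$x_{k+1}=x_k-h_{k+1}g_k,\qquad g_k=\nabla f(x_k). \tag{1}$$

We study the worst terminal value

$$W_d(h)=\sup\{f(x_3)-f(x_\star):\ f\in\mathcal F_d,\ x_\star\in\operatorname{argmin}f,\ \|x_0-x_\star\|\le1\}$$

on the cube of radius $1/25$ about $a=(1.8,\,2.49,\,1.23)$, namely

$$Q=[1.76,\,1.84]\times[2.45,\,2.53]\times[1.19,\,1.27].$$

Terminating decimals are exact throughout.

Bell [1] established $W_1(h)<W_2(h)$ in two forms. His Theorem 5 uses fixed gradients and values on the cube of radius $1/59$, and shows that this radius is maximal for his geometry and terminal target. His Theorem 7 uses a fixed function on the cube of radius $3/196$. Both depend on the value $W_1(a)=25/602$, which he obtains by enumerating stationarity systems on the faces of sixty polytopes.

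Theorem 4 below gives a wider gap on all of $Q$, with one function chosen before the schedule. Its proof, in Sections 2–4, needs no computer, no interpolation theorem, and no comparison between schedules. On the line, it uses only that $f'(x)$ and $x-f'(x)$ are nondecreasing. In the plane, it consists of three projections. The remaining assertions of Bell's theorems concern his specific numerical data. Section 5 checks them directly, much as he does, and Theorem 4 does not depend on that section.

Drori and Teboulle used Huber and quadratic functions as scalar worst cases for constant steps [2]. Daccache conjectured worst-case formulas for two steps and, in part, for three [3], and Eloi identified functions that reach such bounds [4]. We claim no novelty for our scalar examples, which are of this familiar kind. Liu used monotonicity and overshoot estimates like those in Section 3.1 to find the scalar worst-case gradient norm of an extrapolated output after constant steps [5]. Functions whose gradient is a projection go back to Moreau [6]. Ma and Chen used them to build hard instances in which a long step sends the iterate into a new coordinate [7], and planar instances built from projections appear in [5, 8]. Jung, Cho, and Yun couple adjacent coordinates through their difference [9], as one edge of our wedge does. Our contributions are the scalar upper bound on $Q$ and the choice of the wedge.

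## 2 A planar projection function

For a closed convex set $K\subseteq\mathbf R^d$ containing the origin, put

$$f_K(x)=\max_{p\in K}\left\{\langle p,x\rangle-\tfrac12\|p\|^2\right\}. \tag{2}$$

This function is convex and nonnegative, and $f_K(0)=0$. Completing the square shows that the maximizer is the projection $\Pi_K(x)$, which is therefore a subgradient at $x$. Since projections are 1-Lipschitz,

$$0\le f_K(y)-f_K(x)-\langle\Pi_K(x),y-x\rangle\le\langle\Pi_K(y)-\Pi_K(x),y-x\rangle\le\|y-x\|^2.$$

Thus $\nabla f_K=\Pi_K$, and $f_K\in\mathcal F_d$ is minimized at the origin.

Our planar instance is given by the wedge and starting point

$$V=\left\{(u,v):\ v\ge-\tfrac16,\ \ v\ge u-\tfrac16\right\},\qquad x_0=(-1,0). \tag{3}$$

The first step overshoots along the horizontal axis. The slanted edge then turns the gradient, so the long second step carries the iterate far below that axis. The horizontal edge limits how much of this the third step can undo.

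**Lemma 1 (The wedge trajectory).** *For $h\in Q$, gradient descent on $f_V$ from $(-1,0)$ satisfies*

$$f_V(x_3)\ge\frac{h_2(6h_1-7)-2h_3-1}{72}. \tag{4}$$

*Proof.* Set $t=(6h_1-7)/12$ and $c=(h_2-2)t+(h_2-1)/6$. On $Q$ we have $t>1/4$ and $h_2>2$, so $c>0$ and $h_2t>1/6$. The trajectory is

$$\begin{aligned}
x_0&=(-1,0), & g_0&=(-1,0),\\
x_1&=(2t+\tfrac16,\ 0), & g_1&=(t+\tfrac16,\ t),\\
x_2&=(-c,\ -h_2t), & g_2&=(-c,\ -\tfrac16),\\
x_3&=\big((h_3-1)c,\ \tfrac16h_3-h_2t\big).
\end{aligned}$$

To confirm that $g_k=\Pi_V(x_k)$, note that each $g_k$ lies in $V$ and that $g_0=x_0$. The point $g_1$ is on the slanted edge, where $x_1-g_1=t(1,-1)$ is an outward normal. The point $g_2$ is on the horizontal edge, where $x_2-g_2=(h_2t-\frac16)(0,-1)$ is an outward normal.

Choosing $p=(0,-\frac16)$ in (2) gives $f_V(x_3)\ge\frac16(h_2t-\frac16h_3)-\frac1{72}$, which is (4). $\square$

## 3 The exact scalar value on the cube

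Let $f\in\mathcal F_1$, translated so that $x_\star=0$ and $f(0)=0$. Both $f'(x)$ and $x-f'(x)$ are nondecreasing and vanish at zero. In particular, $g_k$ lies between $0$ and $x_k$.

### 3.1 Steps with and without a sign change

For $h\in Q$, a step that keeps the sign of the iterate does not increase its absolute value. A step that changes the sign satisfies

$$|x_{k+1}|=h_{k+1}|g_k|-|x_k|\le(h_{k+1}-1)|g_k|\le(h_{k+1}-1)|x_k|. \tag{5}$$

**Lemma 2 (Terminal estimates).** *Let $h\in Q$. For every $s\ge0$,*

$$f(x_3)\le\frac{(|x_3|+s|g_3|)^2}{2+4s}. \tag{6}$$

*If $x_k,\dots,x_3$ all have the same sign, then*

$$f(x_3)\le\frac{x_k^2}{2+4(h_{k+1}+\dots+h_3)}. \tag{7}$$

*Proof.* By reflection, assume $x_3\ge0$. On $[0,x_3]$ we have $f'(x)\le\min\{x,g_3\}$. Integrating and writing $b=x_3+sg_3$ gives

$$f(x_3)\le g_3x_3-\tfrac12g_3^2=bg_3-(s+\tfrac12)g_3^2\le\frac{b^2}{2+4s}.$$

If $x_k,\dots,x_3$ are positive, they are nonincreasing, so $g_k\ge\dots\ge g_3$. Hence $x_3+sg_3\le x_k$ for $s=h_{k+1}+\dots+h_3$, and (7) follows from (6). $\square$

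### 3.2 Sign patterns

**Proposition 3 (The scalar worst case).** *For every $h\in Q$, we have $W_1(h)=\max\{A_0,A_1,A_2,A_3\}$, where*

$$\begin{aligned}
A_0&=\frac1{2+4(h_1+h_2+h_3)}, & A_1&=\frac{(h_1-1)^2}{2+4(h_2+h_3)},\\[4pt]
A_2&=\frac{(h_2-1)^2}{(1+h_1)^2(2+4h_3)}, & A_3&=\frac{(h_1-1)^2(h_2-1)^2(h_3-1)^2}{2}.
\end{aligned}$$

*Proof.* If some iterate is zero, then $f(x_3)=0$. Otherwise reflect so that $0<x_0\le1$, and record the signs of $x_0,x_1,\dots$ as a word. Put $q=(h_1-1)(h_2-1)$, so that $1<q<1.29$ on $Q$. Inequality (5) gives three bounds on the first two steps.

- After $+-$, we have $|x_1|\le(h_1-1)g_0\le h_1-1<1$.
- After $+-+$, we have $x_2\le(h_2-1)|x_1|\le qg_0\le q$.
- After $++-$, we have $g_1\le g_0$, and therefore $g_1\le x_1\le1-h_1g_1$. Thus $|x_2|\le(h_2-1)g_1\le(h_2-1)/(1+h_1)<1$.

If the second step keeps the sign, then $|x_2|\le|x_1|\le1$. So $|x_2|\le q$ in every case.

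If the third step changes the sign, then $|x_3|\le(h_3-1)q$, and $f(x_3)\le x_3^2/2\le A_3$. For the words $++++$, $+---$ and $++--$, inequality (7) with $k=0,1,2$ bounds $f(x_3)$ by $A_0,A_1,A_2$, respectively.

Only $+-++$ remains. Here $x_2$ has returned to the side of $x_0$, and we compare the two points. Since $A_0\ge1/24.56>0.04$, it suffices to show that $f(x_3)<0.04$.

If $x_2\ge x_0$, then $g_2\ge g_0$. Hence $0<x_3\le(q-h_3)g_0\le0.1$, and $f(x_3)\le0.005$.

If $x_2<x_0$, then $h_3\ge1$ and the monotonicity of $x-f'(x)$ give

$$x_3\le x_2-g_2\le x_0-g_0.$$

Therefore $|x_1|=h_1g_0-x_0\le1.84(x_0-x_3)-x_0\le0.84-1.84x_3$. Since $g_3\le g_2$, it follows that

$$x_3+g_3\le x_2\le1.53\,|x_1|\le1.3-2.8x_3.$$

Thus $x_3+g_3/4\le1.3/3.8<0.343$, and (6) with $s=1/4$ gives $f(x_3)<0.343^2/3<0.04$. This proves the upper bound, which is all that the dimension gap requires.

For equality, start at $x_0=1$ and use (2) with $K$ an interval. The choice $K=\mathbf R$ attains $A_3$. For $k=0,1,2$, take respectively

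$$b=1,\quad h_1-1,\quad\frac{h_2-1}{1+h_1},\qquad\qquad K=[0,\delta],\quad[-\delta,1],\quad\Big[-\delta,\frac1{1+h_1}\Big],$$

where $\delta=b/(1+2s)$ and $s=h_{k+1}+\dots+h_3$. In each case $|x_k|=b$, and the gradient is constant from then on, with absolute value $\delta$. Hence $|x_3|=(1+s)\delta$ and $f_K(x_3)=(s+\frac12)\delta^2=A_k$. $\square$

At $h=a$, the terms $A_1,A_2,A_3$ are below $0.041$. This recovers Bell's value $W_1(a)=A_0=25/602$.

## 4 A dimension gap on the cube of radius 1/25

**Theorem 4 (One function for the whole cube).** *For every schedule with $\|h-a\|_\infty\le1/25$, gradient descent on the fixed instance (3) satisfies*

$$W_1(h)<0.061<0.071<f_V(x_3)-f_V(0)\le W_2(h). \tag{8}$$

*At the center, $W_2(a)>2W_1(a)$.*

*Proof.* On $Q$, the quantities

$$A_0\le\frac1{23.6},\qquad A_1\le\frac{0.84^2}{16.56},\qquad A_2\le\frac{1.53^2}{2.76^2\cdot6.76}$$

are below $0.05$, and $A_3\le(0.84\cdot1.53\cdot0.27)^2/2<0.348^2/2<0.061$. Proposition 3 gives the scalar bound.

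The instance (3) has $\|x_0\|=1$ and a minimizer at the origin. By Lemma 1,

$$f_V(x_3)\ge\frac{2.45\cdot3.56-3.54}{72}=\frac{5.182}{72}>0.071.$$

At $h=a$, the bound (4) equals $6.002/72>1/12>25/301=2W_1(a)$. $\square$

The four thresholds in Bell's theorems are

$$\begin{aligned}
S&=\frac{15507969961}{242347220000}=0.063990\ldots, & C&=\frac{47267401}{737500000}=0.064091\ldots,\\[4pt]
S^\circ&=\frac{1231939801}{20000000000}=0.061596\ldots, & C^\circ&=\frac{770017}{12500000}=0.06160136.
\end{aligned} \tag{9}$$

All four lie between $0.061$ and $0.071$. Both of his chains of inequalities therefore hold on all of $Q$, with $f_V$ as the planar witness.

## 5 Bell's interpolation data

We now prove the assertions in [1] that concern its particular samples and function. In this section $x_0$ and $g_i$ denote Bell's vectors. The locations are $x_\star(h)=0$ and $x_i(h)=x_0-\sum_{k<i}h_{k+1}g_k$ for $0\le i\le3$, and we write $y_i=x_i(a)$, so that $y_0=x_0$.

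| $i$ | $10^3y_i$ | $10^3g_i$ | $10^6P_i$ | $10^6e_i$ |
|---|---|---|---|---|
| $\star$ | $(0,0)$ | $(0,0)$ | $0$ | $0$ |
| $0$ | $(-995,\ 95)$ | $(-993,\ 87)$ | $499491$ | $0$ |
| $1$ | $(792.4,\ -61.6)$ | $(442,\ 304)$ | $187624.4$ | $412458$ |
| $2$ | $(-308.18,\ -818.56)$ | $(-240,\ -170)$ | $153504.12$ | $217464$ |
| $3$ | $(-12.98,\ -609.46)$ | $(-50,\ -122)$ | $66311.12$ | $130964$ |

His two value vectors [1, (24) and (20)] are $P$ and $F=P-e/59$. In particular, $F_3=C$.

We use the interpolation theorem of Taylor, Hendrickx, and Glineur [10, Corollary 1]. It states that finitely many triples $(x_i,g_i,F_i)$ are the points, gradients, and values of a convex function with 1-Lipschitz gradient exactly when, for all $i,j$,

$$s_{ij}:=F_i-F_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0. \tag{10}$$

Let $\sigma_{ij}$ be this slack for the triples $(y_i,g_i,P_i)$, and let $s_{ij}(h)$ be the slack for $(x_i(h),g_i,F_i)$. The latter is affine in $h$, so

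$$\min_{\|h-a\|_\infty\le r}s_{ij}(h)=\sigma_{ij}-\frac{e_i-e_j}{59}-r\,n_{ij},\qquad n_{ij}=\sum_{\min(i,j)\le k<\max(i,j)}|\langle g_j,g_k\rangle|, \tag{11}$$

where $\star$ is read as $0$ in the summation limits. The inner products of $g_0,\dots,g_3$ are

$$10^6\langle g_j,g_k\rangle=\begin{pmatrix}
993618&-412458&223530&39036\\
-412458&287780&-157760&-59188\\
223530&-157760&86500&32740\\
39036&-59188&32740&17384
\end{pmatrix}. \tag{12}$$

At $r=1/59$, the minimum in (11) is $\sigma_{ij}-\tau_{ij}$, where $\tau_{ij}=(n_{ij}+e_i-e_j)/59$. Order the rows and columns as $\star,0,1,2,3$. Substituting, and rounding $\sigma$ down and $\tau$ up, gives

$$\lfloor10^3\sigma\rfloor=\begin{pmatrix}
0&0&0&16&0\\
2&0&1&19&3\\
43&423&0&82&16\\
110&98&337&0&27\\
57&136&189&0&0
\end{pmatrix},\qquad
\lceil10^3\tau\rceil=\begin{pmatrix}
0&0&0&3&0\\
0&0&0&3&0\\
7&24&0&6&7\\
4&28&2&0&3\\
3&30&3&0&0
\end{pmatrix}. \tag{13}$$

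Every zero in (13) is exact before rounding. Hence $\sigma\ge0$ and $\sigma\ge\tau$ entrywise.

**Theorem 5 (Bell [1, Theorem 5]).**

(i) *If $\|h-a\|_\infty\le1/59$, then some function in $\mathcal F_2$ interpolates the triples $(x_i(h),g_i,F_i)$, and*

$$W_1(h)<S<C\le W_2(h),\qquad C-S>10^{-4}.$$

(ii) *If $r>1/59$, there is a schedule with $\|h-a\|_\infty\le r$ for which no values $\widetilde F$ with $\widetilde F_\star=0$ and $\widetilde F_3\ge C$ make the triples $(x_i(h),g_i,\widetilde F_i)$ interpolable.*

*Proof.* Since $\sigma\ge\tau$, the conditions (10) hold throughout the cube of radius $1/59$. The interpolant is minimized at the origin because $g_\star=0$. The inequalities in (i) follow from (8) and (9).

For (ii), the slack of the pair $(\star,3)$ involves only the values at $\star$ and $3$, and it decreases as the latter grows. Since $\sigma_{\star3}=0$ and $n_{\star3}=e_3$, formula (11) supplies a schedule at which this slack is at most $(1/59-r)e_3<0$ for every such $\widetilde F$. $\square$

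Bell's fixed function $f^\circ$ is the Fenchel conjugate of

$$\Phi(p)=\max_i\left\{\langle y_i,p\rangle-P_i+\tfrac12\|p-g_i\|^2\right\}.$$

**Theorem 6 (Bell [1, Theorem 7]).** *Let $\|h-a\|_\infty\le3/196$, and let $z_0=x_0,z_1,z_2,z_3$ be the gradient descent iterates of $f^\circ$ under $h$. Then*

$$W_1(h)<S^\circ<C^\circ<f^\circ(z_3)-f^\circ(0)\le W_2(h).$$

*Proof.* The first two inequalities follow from (8) and (9). For the others we condense Bell's argument.

The function $\Phi$ is 1-strongly convex, so $f^\circ$ is convex with a 1-Lipschitz gradient. At $p=g_j$, term $j$ of the maximum exceeds term $i$ by $\sigma_{ij}\ge0$. Hence $y_j\in\partial\Phi(g_j)$, and conjugacy gives $\nabla f^\circ(y_j)=g_j$ and $f^\circ(y_j)=P_j$. In particular, the origin is a minimizer with value zero. As $\|x_0\|<1$, the last inequality follows.

Adding the inequalities (10) for two points in both orders shows that $I-2\nabla f^\circ$ is nonexpansive. For $t\ge0$, the map

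$$T_t=I-t\nabla f^\circ=(1-\tfrac t2)I+\tfrac t2(I-2\nabla f^\circ)$$

therefore has Lipschitz constant at most $\max\{1,t-1\}$. The deviations from the center trajectory obey

$$z_{k+1}-y_{k+1}=T_{h_{k+1}}(z_k)-T_{h_{k+1}}(y_k)-(h_{k+1}-a_{k+1})g_k.$$

Using $z_0=y_0$, $h_3<2<h_2$, and the diagonal of (12), we obtain

$$\|z_3-y_3\|\le\tfrac3{196}\big[(h_2-1)\|g_0\|+\|g_1\|+\|g_2\|\big]<\tfrac3{196}\big[1.5054\cdot0.997+0.537+0.295\big]<\tfrac1{28}.$$

Finally, $\|g_3\|<0.13185$, and convexity at $y_3$ gives

$$f^\circ(z_3)\ge P_3-\tfrac1{28}\|g_3\|>0.06631112-0.004709>C^\circ.\qquad\square$$
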